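# Characterization of optimization problems that are solvable with linear convergence from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis conjectured that a problem solvable with linear convergence has a convexity-like property in some Riemannian metric. The general results in this direction exclude saddle points, and with them the eigenvalue problem that motivated the conjecture. We treat Morse–Bott objectives with compact sublevel sets and compact critical set, allowing saddles of every index. We prove that such a problem is solved by a descent algorithm from almost every starting point if and only if it is geodesically weak-strongly-convex for a smooth complete metric on the whole manifold, with a coefficient that vanishes only at the saddles. The metric can be chosen so that every step of Riemannian gradient descent from a non-critical point moves strictly closer to the solutions. The construction gives no bounds on the constants.

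**Keywords:** Riemannian optimization; Benign non-convexity; Saddle points; Geodesic weak-strong-convexity; Cut locus.

## 1. Introduction

Many non-convex problems are solved with linear convergence by simple algorithms started at a random point. The classical example is the symmetric eigenvalue problem. Under a spectral gap, [Alimisis and Vandereycken (2022)] proved that its cost on the Grassmann manifold satisfies

$$f(x)-f(x^*)\le \frac1{a(x)}\langle \operatorname{grad}f(x),-\log_x(x^*)\rangle-\frac\mu2\operatorname{dist}^2(x,x^*),$$

where $a(x)$ is positive away from the cut locus of $x^*$. They found a similar structure in the polar decomposition [Alimisis and Vandereycken (2024)]. The eigenvalue example led [Alimisis (2024)] to a conjecture, which we paraphrase:

> Whenever an iterative algorithm solves a problem at a linear rate, some Riemannian metric gives the objective a convexity-like property, presumably weak-strong-convexity.

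That paper proves the conjecture when the algorithm is Riemannian gradient descent and contracts by a fixed factor on a geodesically convex set, with extra restrictions in positive curvature. Uniform linear convergence of gradient descent in function values is equivalent to the Polyak–Łojasiewicz (PŁ) inequality [Abbaszadehpeivasti et al. (2023)]. The strongest structural result we know is that smooth PŁ functions on contractible manifolds are geodesically convex in some complete metric [Boumal et al. (2026)]; see also [Sontag (2026)].

All these hypotheses force every critical point to be a minimizer. They hold globally for no nonconstant function on a compact manifold. Thus they do not tell us whether the inequality above comes from the symmetry of the eigenvalue problem or from its solvability.

We show that solvability is enough. For every Morse–Bott objective with compact sublevel sets, compact critical set and no spurious local minimizer, we construct a smooth complete metric in which

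$$\langle \operatorname{grad}f(x),-\log_x(x^*)\rangle\ \ge\ c\,\|\operatorname{grad}f(x)\|^2$$

for every point $x$, every nearest minimizer $x^*$ and every shortest geodesic between them (Theorem 8). Weak-strong-convexity follows, with a coefficient that is positive everywhere except at the saddles. In particular, all sublevel sets become geodesically star-shaped with respect to the solution set, whatever their topology. Within this class of objectives, we obtain a characterization of the problems that descent algorithms solve from almost every point (Theorem 10). For degenerate strict saddles we obtain the inequality outside any prescribed neighborhood of the saddles (Corollary 11).

The difficulty is that the metric must be smooth across the saddles. A geodesic that climbs to a saddle along a direction of negative curvature of $f$ descends as soon as it passes the saddle. It must therefore stop being shortest exactly there. This condition is unstable, and it has to be met along whole manifolds of saddles, by a distance function that lower saddles have already made singular.

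The closest geometric work concerns prescribing cut loci. [Weinstein (1968)] changes a metric inside a disc so that the boundary becomes a distance sphere, and [Gluck and Singer (1978)] deflect one field of geodesics into another. Our Lemma 6 is in their spirit. [Itoh (1984)] realizes the union of unstable manifolds of suitable Morse functions on surfaces as a cut locus. Here we must also control the objective along every shortest geodesic, in all dimensions.

## 2. Important notions and background

Throughout, $M$ is a connected smooth manifold of dimension $n$ without boundary, and $f:M\to\mathbb R$ is nonconstant and $C^\infty$. Unless stated otherwise, we make the following assumption.

**Assumption (H).** The sublevel sets and the critical set of $f$ are compact. Moreover, $f$ is *Morse–Bott*: each component of the critical set is a submanifold whose tangent spaces are the kernels of the Hessian.

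On a compact manifold, (H) holds for a generic function. It also allows the manifolds of critical points that symmetries produce. It implies that there are finitely many critical values.

We write $f^*$ for the minimum and $S$ for the set of global minimizers. A local minimizer outside $S$ is *spurious*. A critical point that is not a local minimizer is a *saddle*, so local maximizers count as saddles. Under (H), the Hessian has a negative direction at every saddle.

Given a complete metric, we put $d(x)=\operatorname{dist}(x,S)$ and

$$\log_x S=\{\xi\in T_xM:\ \exp_x(\xi)\in S,\ \|\xi\|=d(x)\}.$$

This set may have several elements when $x$ is in the cut locus of $S$.

**Definition 1.** The function $f$ is *geodesically weak-strongly-convex up to saddles* if there are $\mu>0$ and $a:M\to[0,\infty)$, positive at every non-critical point, such that

$$a(x)\Big(f(x)-f^*+\frac\mu2d(x)^2\Big)\le\langle\operatorname{grad}f(x),-\xi\rangle\tag{1}$$

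for all $x\in M$ and all $\xi\in\log_xS$.

For constant $a$ and a single minimizer, this is the inequality of [Alimisis (2024)]. At a saddle the right side is zero, so $a$ has to vanish there.

Some restriction on algorithms is needed, since the constant map to a minimizer solves every problem.

**Definition 2.** A *descent algorithm* is a map $\mathcal A:M\to M$ with $f\circ\mathcal A\le f$ that fixes every local minimizer and is continuous at each of them.

The main example is Riemannian gradient descent with a small step size $\eta$:

$$\tilde x=\exp_x(-\eta\operatorname{grad}f(x)).\tag{2}$$

We also use a standard consequence of the second variation formula. For an explicit version, see Lemma 5 in [Zhang and Sra (2016)].

**Lemma 3.** *For a complete metric and a compact set $K$, there are $\zeta,r_0>0$ such that*

$$d(\exp_x\omega)^2\le d(x)^2-2\langle\omega,\xi\rangle+\zeta\|\omega\|^2$$

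*whenever $x\in K$, $\xi\in\log_xS$ and $\|\omega\|\le r_0$.*

## 3. Main result

We build the metric on larger and larger sublevel sets. For a regular value $b>f^*$, put $M_b=\{f\le b\}$ and $\Sigma_b=\{f=b\}$. For a metric on $M_b$, the letter $d$ denotes the distance from $S$ measured inside $M_b$. A *shortest path* starts on $S$, has unit speed and realizes this distance.

**Definition 4.** A smooth metric on $M_b$ is *adapted* if $f-f^*=d^2/2$ near $S$ and there is $\kappa>0$ such that every shortest path $\beta$ is a geodesic satisfying, at all times,

$$(f\circ\beta)'\ge\kappa\,\|\operatorname{grad}f\|^2.\tag{3}$$

We need three lemmas, proved in Appendix B. The first prepares the boundary. Near a regular level, coordinates $(y,t)$ with $t=f$ and $y$ constant along gradient lines put any metric in the form

$$\alpha(y,t)^2dt^2+h_t,\tag{4}$$

where $h_t$ is a metric on the level set.

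**Lemma 5.** *Let $n\ge2$ and suppose that $M_b$ has an adapted metric. Then there are $b_1<b$, with no critical value in $[b_1,b]$, and an adapted metric on $M_{b_1}$ such that:*

1. *$\partial_th_t$ is positive definite at $t=b_1$;*
2. *each component of $\Sigma_{b_1}$ contains a nonempty open set near which $d-f$ is constant in $M_{b_1}$;*
3. *every smooth extension over a compact interval of regular values, of the form (4) with $\partial_th_t\ge0$, is adapted.*

The second lemma says that the distance function on a regular level can be prescribed approximately everywhere, and exactly on finitely many discs. A *disc system* is a finite disjoint union of smoothly embedded closed $(n-1)$-discs in a level set.

**Lemma 6.** *Let $n\ge2$, let $b<b'$ with no critical value in $[b,b']$, and suppose that $M_b$ has an adapted metric. Let $g'$ be a metric near $\Sigma_{b'}$, let $w:\Sigma_{b'}\to\mathbb R$ be smooth with $\|dw\|_{g'}\le\frac12$, let $P\subset\Sigma_{b'}$ be a disc system, and let $\varepsilon>0$.*

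*Then there are constants $\Lambda>0$, $C$ and an adapted metric on $M_{b'}$, equal to $\Lambda^2g'$ near $\Sigma_{b'}$, such that $\tilde w=(d-C)/\Lambda$ satisfies*

$$|\tilde w-w|<\varepsilon\ \text{ on the level set},\qquad\tilde w=w\ \text{ on }P.\tag{5}$$

*Moreover, shortest paths reach $\Sigma_{b'}$ at an angle at most $\pi/4$ with $\operatorname{grad}f$.*

The third lemma shows that this much control suffices to cross a critical level. Consider a metric on a slab $T=\{b\le f\le b'\}$ and a continuous function $w$ on $\Sigma_b$. The *$w$-cost* of a path $\beta$ in $T$ starting on $\Sigma_b$ is $w(\beta(0))+\operatorname{length}(\beta)$. A *$w$-ray* is a unit-speed geodesic that has least $w$-cost among all such paths with the same endpoint.

**Lemma 7.** *Let $n\ge2$ and let $c_0>f^*$ be a critical value at which all critical points are saddles. There are regular values $b<c_0<b'$ arbitrarily close to $c_0$, a metric $g'$ near $T=\{b\le f\le b'\}$, a smooth $w:\Sigma_b\to\mathbb R$ with $\|dw\|\le\frac12$, a disc system $P\subset\Sigma_b$ and $\varepsilon,\kappa>0$ with the following property.*

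*For every continuous $\tilde w$ on $\Sigma_b$ satisfying (5), inequality (3) holds along every $\tilde w$-ray that starts at an angle at most $\pi/4$ with $\operatorname{grad}f$.*

> **Theorem 8.** *Let $f$ satisfy (H) and have no spurious local minimizer. Then $M$ has a smooth complete metric of bounded sectional curvatures, in which $f$ has bounded Hessian, and there are $c,\mu>0$ such that*
>
> $$\langle\operatorname{grad}f(x),-\xi\rangle\ge c\,\|\operatorname{grad}f(x)\|^2,\qquad f(x)-f^*\ge\frac\mu2d(x)^2\tag{6}$$
>
> *for all $x\in M$ and $\xi\in\log_xS$. Inequality (1) holds with*
>
> $$a(x)=\frac{c\,\|\operatorname{grad}f(x)\|^2}{2(f(x)-f^*)},$$
>
> *extended by the value $c$ on $S$. This function is smooth, vanishes exactly at the saddles, and has a positive lower bound outside any neighborhood of them.*

**Proof.** Assume first that $n\ge2$.

*The first sublevel set.* By the Morse–Bott lemma, a neighborhood of $S$ is a disc bundle on which $f=f^*+|v|^2/2$. In a connection metric (Appendix A) we have $d=|v|$, and shortest paths are radial. This metric is adapted on $M_b$ for $b$ close to $f^*$.

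*Crossing a critical value.* Suppose that a sublevel set has an adapted metric, and let $c_0$ be the next critical value. Take $b,b',g',w,P,\varepsilon$ from Lemma 7, with $b$ above the current level. Lemma 6 gives an adapted metric on $M_b$ that equals $\Lambda^2g'$ near $\Sigma_b$. Extend it by $\Lambda^2g'$ to $M_{b'}$.

Consider a shortest path that meets $\Sigma_{b'}$ at most at its endpoint. Until it first reaches $\Sigma_b$, it is a shortest path of $M_b$. It then enters $T$ at an angle at most $\pi/4$. As long as it stays in $T$, it is a $\tilde w$-ray for $g'$ after rescaling its speed. By Lemma 7 it satisfies (3), with a rescaled constant, and so it never returns to $\Sigma_b$. It suffices to check paths of this kind (Appendix A), so the metric on $M_{b'}$ is adapted.

After finitely many steps we have passed all critical values. If $M$ is compact, the construction is finished.

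*The ends.* Otherwise, apply Lemma 5 once more. The set $\{f\ge b_1\}$ is a product $\Sigma_{b_1}\times[b_1,\infty)$. Put $\rho=\sqrt{2(f-f^*)}$. Extend the metric in the form (4), with $\partial_th_t\ge0$, so that it equals a cone metric $d\rho^2+\rho^2h$ for $\rho\ge\rho_0$.

The result is complete, has bounded curvatures, and is adapted on every large sublevel set. In the cone, the Hessian of $f$ is the identity, $\|\operatorname{grad}f\|=\rho$, and $d-\rho$ is bounded. A shortest path enters the cone with $(f\circ\beta)'>0$ and then has $(f\circ\beta)''=1$. Hence $(f\circ\beta)'\ge\rho-\rho_0$ there.

*The inequalities.* Each $\xi\in\log_xS$ corresponds to a shortest path $\beta$ ending at $x$, and

$$\langle\operatorname{grad}f(x),-\xi\rangle=d(x)\,(f\circ\beta)'$$

at the endpoint. Near $S$ this equals $d^2=\|\operatorname{grad}f\|^2$. For large $\rho$ it is at least $\rho^2/2$. On the remaining compact region, $d$ has a positive lower bound and (3) applies. This proves the first inequality in (6). The second holds because $(f-f^*)/d^2$ is positive and continuous off $S$, equals $1/2$ near $S$, and tends to $1/2$ at infinity.

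By (6), the left side of (1) is at most $2a(x)(f(x)-f^*)=c\|\operatorname{grad}f(x)\|^2$, which gives (1). The properties of $a$ follow because $a=c$ near $S$ and in the cone.

If $n=1$, there is exactly one maximizer between consecutive minimizers. Use the metric $d\rho^2$ near $S$ and near infinity, and extend it so that each maximizer is equidistant from its two neighboring minimizers. Then $(f\circ\beta)'=\|\operatorname{grad}f\|$ along shortest paths, and the preceding two paragraphs apply. ∎

**Remark 1.** The exponent $2$ in (6) is optimal at any saddle $p$ whose Hessian has a positive eigenvalue $\lambda$, for every complete metric. Let $e$ be a unit eigenvector, $x(s)=\exp_p(se)$ and $\phi(s)=d(x(s))^2$. Then $\operatorname{grad}f(x(s))=\lambda s\,x'(s)+O(s^2)$. Also $\phi'(s)=2\langle x'(s),-\xi\rangle$ for almost every $s$, where $\xi\in\log_{x(s)}S$.

Suppose the first inequality in (6) holds near $p$ with a constant $K$. Integration gives

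$$\phi(s)+\phi(-s)-2\phi(0)\ge(K\lambda-C)s^2$$

for small $s$, with $C$ independent of $K$. Lemma 3 bounds the left side by $2\zeta s^2$. So $K$ cannot be arbitrarily large, as it could be if a smaller exponent were valid.

**Remark 2.** Some nondegeneracy is necessary. In polar coordinates, consider the classical spiral example $e^{-1/r^2}\sin(\theta-1/r)$. The origin is an isolated critical point and is not a local minimizer. Yet the function changes sign infinitely often along every regular curve ending there, so it is monotone along no geodesic ending there.

## 4. Extension of Theorem 8 to algorithms and degenerate saddles

In the metric just constructed, gradient descent has the contraction factor $1-a\mu\eta$ of [Alimisis (2024)] at every point of the manifold, with $a=a(x)$.

**Proposition 9.** *In the metric constructed for Theorem 8, and for all sufficiently small $\eta>0$, the step (2) satisfies $f(\tilde x)\le f(x)$ and*

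$$d(\tilde x)^2\le d(x)^2-c\eta\|\operatorname{grad}f(x)\|^2\le\big(1-a(x)\mu\eta\big)d(x)^2$$

*for every $x\in M$. From almost every starting point, the iterates converge linearly to a point of $S$.*

**Proof.** On a compact set, the first inequality follows from Lemma 3 and (6) once $\eta$ is small and at most $c/\zeta$. Far out in the cone, the step is $\rho\mapsto(1-\eta)\rho$. It follows the negative gradient flow for a time at least $\eta$. Along this flow $d^2$ decreases at a rate at least $2c\|\operatorname{grad}f\|^2$. The total decrease is therefore at least $2c\eta(1-\eta)^2\rho^2\ge c\eta\rho^2$ for $\eta\le\frac14$. The second inequality follows from $c\|\operatorname{grad}f\|^2=2a(f-f^*)\ge a\mu d^2$.

Since the Hessian is bounded, a small step decreases $f$ by at least $\frac\eta2\|\operatorname{grad}f\|^2$. Hence the values $f(x_k)$ decrease to a critical value $c_0$, and the iterates approach the critical points of that level. Near those points, the Morse–Bott property gives $\|\operatorname{grad}f\|\ge\nu\sqrt{|f-c_0|}$ for some $\nu>0$. For large $k$ we get

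$$\sqrt{f(x_k)-c_0}-\sqrt{f(x_{k+1})-c_0}\ge\tfrac{\nu\eta}{4}\|\operatorname{grad}f(x_k)\|.$$

The step lengths are summable, so the iterates converge to a critical point.

For small $\eta$, the map (2) is a local diffeomorphism. At each saddle its differential has an eigenvalue larger than $1$. For a $C^1$ local diffeomorphism, the points whose iterates converge to a fixed point with an eigenvalue of modulus larger than $1$ form a null set [Lee et al. (2019)]. Thus the limit lies in $S$ for almost every starting point. Near $S$ the step is $v\mapsto(1-\eta)v$, so the convergence is linear. ∎

We can now state the characterization. The constants in linear convergence may depend on the starting point, as they must when saddles are present.

> **Theorem 10.** *Let $f$ satisfy (H). The following are equivalent.*
>
> 1. *Some descent algorithm converges linearly to a global minimizer from almost every starting point.*
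> 2. *$f$ has no spurious local minimizer.*
> 3. *For some smooth complete metric, $f$ is geodesically weak-strongly-convex up to saddles.*
> 4. *For some smooth complete metric and step size, Riemannian gradient descent strictly decreases both $f$ and $d$ at every non-critical point, and converges linearly to a global minimizer from almost every starting point.*

**Proof.** Theorem 8 and Proposition 9 show that 2 implies 3 and 4. Clearly 4 implies 1. For the remaining implications, suppose that there is a spurious local minimizer. Its component $Z$ in the critical set consists of local minimizers, and $f=f(Z)+|v|^2$ on a tubular neighborhood $\{|v|<r_0\}$.

Let $\mathcal A$ be a descent algorithm. By continuity at the points of the compact set $Z$, it maps some smaller tube $\{|v|<r\}$ into $\{|v|<r_0\}$. Since it does not increase $f$, it maps the smaller tube into itself. So 1 fails.

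Now assume 3, and take a shortest path from $S$ to a point of $Z$. By (1), $f$ is nondecreasing along it. Just before the path first meets $Z$, it lies in the tube, where $f>f(Z)$ off $Z$. This is a contradiction. ∎

In applications one often knows only that the saddles are strict. The inequality then survives outside an arbitrarily small neighborhood of them.

**Corollary 11.** *Let $f$ have compact sublevel sets and compact critical set, and be Morse–Bott along $S$. Suppose that the Hessian has a negative direction at every other critical point, and let $V$ be a neighborhood of those points. Then there is a smooth complete metric on $M$, of bounded sectional curvatures, for which (1) holds on $M\setminus V$ with constants $a,\mu>0$.*

**Proof.** The saddles form a compact set disjoint from $S$. Make a $C^2$-small perturbation of $f$, compactly supported in the interior of $V\setminus S$, after which all critical points outside $S$ are nondegenerate. They lie near the old saddles, so their Hessians still have a negative direction. The set $S$ and the value $f^*$ do not change. Apply Theorem 8 to the perturbed function, which agrees with $f$ near $M\setminus V$. ∎

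## 5. Conclusion

Under Assumption (H), solvability by a descent algorithm from almost every point is equivalent to geodesic weak-strong-convexity up to saddles in some smooth complete metric. The structure found in the eigenvalue problem is therefore shared by every problem of this class without spurious local minimizers, on any manifold.

This is an existence theorem. The metric is built from global knowledge of $f$, and we do not estimate $c$, $\mu$ or the curvatures. We leave open such estimates, and whether (6) can be achieved everywhere for degenerate strict saddles.

## Appendix A. Elements of Morse theory and Riemannian geometry

*Morse–Bott lemma:* A neighborhood of a compact critical component $Z$ can be identified with a neighborhood of the zero section in a sum $E^-\oplus E^+$ of Euclidean vector bundles over $Z$, so that

$$f(z,u,v)=f(Z)-|u|^2+|v|^2.$$

See [Nicolaescu (2011)]. The component consists of saddles exactly when $E^-$ has positive rank.

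*Connection metrics:* Choose a metric on $Z$ and metric connections on $E^\pm$. In the connection (Sasaki) metric, a path has squared speed $|z'|^2+|u'|^2+|v'|^2$, where $u'$ and $v'$ are covariant derivatives. Straight lines in a fiber are geodesics. The gradient of a function of $|u|$ and $|v|$ is its Euclidean gradient in the fiber.

Trivialize the bundles by parallel transport along the base curve of a path, and let $\ell$ be the length of that base curve. Then

$$\operatorname{length}^2\ge\ell^2+|\Delta u|^2+|\Delta v|^2,\tag{7}$$

where $\Delta$ denotes the difference between the endpoints. Equality holds exactly when $u$, $v$ and the arclength in the base are affine functions of arclength.

*Shortest paths:* In a compact manifold with boundary, length minimizers exist, are $C^1$, and are geodesics in the interior [Alexander and Alexander (1981)]. A shortest path that reaches the boundary transversally must therefore end there. So, to prove that a metric on $M_b$ is adapted, it suffices to check (3) for shortest paths that meet $\Sigma_b$ at most at their endpoint.

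For an adapted metric, $d$ is smooth near any point strictly between the ends of a shortest path. Indeed, such a point is not focal and is reached by only one shortest path.

*Compactness of rays:* Fix a metric on a compact slab. If $w_k\to w$ uniformly, every sequence of $w_k$-rays has a subsequence converging in $C^1$ to a $w$-ray. Indeed, their lengths and initial velocities subconverge, and the least costs converge uniformly. Initial parts of rays are rays, so it is enough to prove inequalities at the endpoints of rays.

*Compatible metrics:* Let $D$ be a smooth function. Call a metric *$D$-compatible* where

$$\|dD\|=1,\qquad\langle dD,df\rangle>0.$$

Suppose that on some region a vector field $X$ satisfies $XD>0$ and $Xf>0$. Then a metric that is $D$-compatible near a relatively closed subset agrees, near that subset, with a metric that is $D$-compatible on the whole region.

To see this, note that both conditions are convex in the inverse metric. Locally they are satisfied by a positive function times $X\otimes X+\epsilon g_0^{-1}$, where $g_0$ is any metric and $\epsilon$ is small. A partition of unity applied to inverse metrics finishes the argument.

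*Geodesics in a collar:* A geodesic $(y(s),t(s))$ of the metric (4) satisfies

$$t''=\frac{(\partial_th_t)(y',y')}{2\alpha^2}-\frac{t'}{\alpha}\big(t'\,\partial_t\alpha+2\,d_y\alpha(y')\big).\tag{8}$$

*Moving discs:* In a connected manifold of positive dimension, finitely many disjoint smoothly embedded closed discs can be moved into any nonempty open set by an ambient isotopy.

## Appendix B. Missing proofs from Section 3

### B.1 Proof of Lemma 5

Choose $b_0<b$ with no critical value in $[b_0,b]$. Each component of $\Sigma_{b_0}$ is crossed by a shortest path ending on $\Sigma_b$. It therefore contains a point $y_0$ near which $d$ is smooth.

*Step 1: making $d-f$ constant near $y_0$.* Put

$$D=d+\chi\cdot\big(f-f(y_0)+d(y_0)-d\big),$$

where $0\le\chi\le1$ equals $1$ near $y_0$ and is supported in a small ball. A logarithmic cutoff makes $\|d\chi\|\operatorname{dist}(y_0,\cdot)$ uniformly as small as we wish. For $X=\operatorname{grad}d$, the quantity $XD$ is then close to $1-\chi+\chi\,Xf$, and so is positive. Change the metric inside the ball to a $D$-compatible one.

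The new distance from $S$ is $D$. Indeed, $D$ is $1$-Lipschitz for the new metric. From any point $x$, start backwards along an old shortest path and continue along the flow of $-\operatorname{grad}D$. This field differs from the old one only on a compact subset of the region where $d$ is smooth. The curve therefore reaches $S$, after length $D(x)$.

It follows that $D$ increases at unit rate along every new shortest path. Inside the ball, such a path follows $\operatorname{grad}D$, so $(f\circ\beta)'$ has a positive lower bound. Outside the ball, its pieces are pieces of old shortest paths. The new metric is thus adapted. We make this change for each component of $\Sigma_{b_0}$. Near each $y_0$, the function $d-f$ is now constant and $\alpha=1$.

*Step 2: making the boundary convex.* Take $b_1$ slightly above $b_0$. On $[b_0,b_1]$, replace $h_t$ by $e^{\omega(t)}h_t$, where $\omega$ vanishes near $b_0$ and $\omega'\ge0$. Choose $\omega'(b_1)$ large enough for property 1.

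By (8), unit-speed geodesics in this layer satisfy $t''\ge-C$, with $C$ independent of $b_1$ and $\omega$. Shortest paths enter the layer with $t'\ge\kappa_0$ for some $\kappa_0>0$. While they rise, $(t')^2\ge\kappa_0^2-2C(b_1-b_0)$. For $b_1$ close to $b_0$ they keep $t'\ge\kappa_0/2$, and the metric on $M_{b_1}$ is adapted.

Their length in the layer is at most $2(b_1-b_0)/\kappa_0$. So, for $y$ near $y_0$, a shortest path to $(y,t)$ crosses the layer over the region where $\alpha=1$ and $d(\cdot,b_0)$ is constant. Its length in the layer is at least $t-b_0$, which the vertical path attains. This gives property 2.

Finally, if $\partial_th_t\ge0$, then (8) gives $t''\ge-C|t'|$. By Grönwall's inequality, $t'$ keeps a positive lower bound along paths of bounded length. This gives property 3. ∎

### B.2 Proof of Lemma 6

Apply Lemma 5 and choose $b_1<m<b_2<b'$. We design the upper slab $\{b_2\le f\le b'\}$ first. We then attach a greatly enlarged copy of it to $M_{b_1}$.

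*Step 1: the upper slab.* Since $\|dw\|\le\frac12$, the method of characteristics gives a smooth function $D$ near $\Sigma_{b'}$ with $\|dD\|_{g'}=1$ and $D=w$ on $\Sigma_{b'}$. We take the solution whose gradient makes an angle at most $\pi/6$ with $\operatorname{grad}f$ on that level.

Choose product coordinates $(y,t)$ on the slab whose vertical lines are gradient lines of $f$ near the top. Extend $D$ so that $\partial_tD>0$ and $D-t$ equals one sufficiently negative constant near $t=b_2$. Extend $g'$ from a neighborhood of the top to a $D$-compatible metric that is a product $dt^2+h'$ near the bottom.

The gradient lines of $D$ run from the bottom to the top, and $f$ increases along them. Since $D$ is $1$-Lipschitz and constant on the bottom, their initial parts are exactly the $0$-rays. Enlarge the discs of $P$ slightly and carry them down these lines. This gives a disc system $P_2\subset\Sigma_{b_2}$.

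*Step 2: the connecting slab.* We describe the construction on one component of $\{b_1\le f\le b_2\}$. Let $O$ be the open set from Lemma 5, slightly shrunk. Choose product coordinates whose vertical lines match the gradient lines of $f$ at both ends. By inserting an isotopy in the middle, we arrange that the part of $P_2$ in this component lies over $O$. Choose an open set $O'$ that contains this part and has closure in $O$.

For large $\Lambda$, choose a metric (4) that joins the metric of $M_{b_1}$ smoothly to $\Lambda^2g'$ and has the following properties.

- The family $h_t$ is nondecreasing and equals $\Lambda^2h'$ for $t\ge m$.
- The function $\alpha$ depends only on $t$ over $O$, and also wherever $t\ge m$.
- The vertical length between levels $b_1$ and $m$ is everywhere smaller than the $h_{b_1}$-distance from $O'$ to the complement of $O$.
- For $y\in O$, we have $d(y,b_1)+\int_{b_1}^{b_2}\alpha\,dt=C_0$. Here $C_0$ is a large constant, independent of $\Lambda$ and of the component.

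These choices are possible because $\partial_th_t>0$ at $b_1$, and because a positive function with prescribed germs at the ends of an interval can have any positive integral. By Lemma 5 the metric on $M_{b_2}$ is adapted. The function $d$ is bounded on $\Sigma_{b_2}$ independently of $\Lambda$.

We claim that $d=C_0$ on $P_2$. Suppose that $d$ equals a constant $d_1$ on $O_1\times\{t_1\}$, where $O_1\subset O$ is open. Let $L$ be the vertical length over $O$ from $t_1$ to $t_2$. If the $h_{t_1}$-distance from $y$ to the complement of $O_1$ exceeds $L$, then

$$d(y,t_2)=d_1+L.\tag{9}$$

Indeed, the vertical path gives this value. A shortest path that stays over $O_1$ after level $t_1$ cannot do better. Any other shortest path passes over a boundary point $y'$ of $O_1$. Projection to level $t_1$ does not increase length, so its length up to that moment is at least $d(y',t_1)=d_1$. Its remaining length exceeds $L$. This proves (9).

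Apply (9) from $b_1$ to $m$ with $O_1=O$, and then from $m$ to $b_2$ with $O_1=O'$. The second application is valid for large $\Lambda$, because $h_m=\Lambda^2h'$ while $L\le C_0$. The claim follows.

*Step 3: letting $\Lambda\to\infty$.* On $\Sigma_{b_2}$, the functions $w_\Lambda=(d-C_0)/\Lambda$ tend uniformly to $0$ and vanish on $P_2$. A shortest path that enters the upper slab is, after rescaling, a $w_\Lambda$-ray until it next meets the boundary of that slab. It enters transversally and keeps rising through the product region.

Above that region, compactness of rays shows that its direction is uniformly close to $\operatorname{grad}D$ for large $\Lambda$. So it continues to rise, and its angle with $\operatorname{grad}f$ at the top is at most $\pi/4$. The metric on $M_{b'}$ is therefore adapted.

Let $D_2$ be the value of $D$ on the bottom. The least $w_\Lambda$-cost of reaching $x\in\Sigma_{b'}$ differs from $w(x)-D_2$ by at most $\sup|w_\Lambda|$. For $x\in P$ and large $\Lambda$, every $w_\Lambda$-ray to $x$ starts in $P_2$, as does the gradient line through $x$. The least cost is then exactly $w(x)-D_2$. This gives (5) with $C=C_0-\Lambda D_2$. ∎

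### B.3 Proof of Lemma 7

Let $Z$ be the set of critical points at level $c_0$. Replace $f$ by $(f-c_0)/s^2$ for a small $s$, and rescale the fiber coordinates. This only changes the constant in (3). We may then assume that

$$f=-|u|^2+|v|^2\quad\text{on a tube }\{|u|,|v|<3\}\text{ around }Z,$$

and that $0$ is the only critical value in $[-2,2]$. We take $T=\{|f|\le1\}$ and $\Sigma=\{f=-1\}$. Inside the tube, put

$$U=\{|u||v|\le\tfrac12,\ |f|\le2\},\qquad N=\Big\{|u|,|v|\le\tfrac1{4\sqrt n}\Big\}.$$

In a connection metric, $\|\operatorname{grad}f\|^2=4(|u|^2+|v|^2)$.

We first treat constant data on $\Sigma$. We then arrange that the rays arriving near $Z$ come from finitely many points, so that only finitely many discs need exact data.

*Step 1: constant data.* Every point of $T$ in the tube can be written within its fiber as

$$(u,v)=\big((1-\tau)\bar u,\ (1+\tau)\bar v\big),\qquad|\bar u|^2-|\bar v|^2=1,\quad0\le\tau\le1.\tag{10}$$

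For $u\ne0$, the number $\tau$ is the unique solution in $[0,1)$ of $|u|^2/(1-\tau)^2-|v|^2/(1+\tau)^2=1$, and it depends smoothly on the point. For $u=0$ we have $\tau=1$, and the direction of $\bar u$ is arbitrary. Here we use that $E^-$ has positive rank.

The point $(\bar u,\bar v)$ is a nearest point of the hyperboloid, because $\tau$ is a Lagrange multiplier for which the Lagrangian is convex. Hence

$$D_0=\tau\sqrt{|\bar u|^2+|\bar v|^2}$$

is the distance to the hyperboloid in the fiber. It depends only on $|u|$ and $|v|$. Where $u\ne0$, its gradient is the unit tangent of the segment (10). Along that segment, at unit speed,

$$(f\circ\beta)'=\frac{2\,(|u||\bar u|+|v||\bar v|)}{\sqrt{|\bar u|^2+|\bar v|^2}},\tag{11}$$

which is positive off $Z$.

Choose a vector field $X$ with $Xf>0$ on $T\setminus Z$, equal to the fiberwise field $(-u,v)$ on $\{|u|,|v|\le2\}$. Let $0\le\chi\le1$ be a smooth function of $|u||v|$, equal to $1$ for $|u||v|\le1$ and to $0$ for $|u||v|\ge2$. Its support in $T$ lies in $\{|u|,|v|<2\}$, and we extend it by zero. Since $X\chi=0$, the function

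$$D=\chi D_0+(1-\chi)(f+1)$$

satisfies $XD>0$ on $T\setminus\{u=0\}$. By Appendix A, there is a metric $g'$ on $\{|f|\le2\}$ that equals the connection metric near $U$ and is $D$-compatible on $T\setminus\{u=0\}$. We fix this metric.

The function $D$ is $1$-Lipschitz and vanishes exactly on $\Sigma$. From any point of $T$ we can descend to $\Sigma$ along $-\operatorname{grad}D$, starting with a segment (10) if $u=0$. This descent stays in $T$ and moves away from $\{u=0\}$ when close to it. Thus $D$ is the distance from $\Sigma$ in $T$.

Consequently, a $0$-ray follows $\operatorname{grad}D$ until it meets $\{u=0\}$. It cannot continue further, because for $\tau>1$ the point (10) is closer to $(-\bar u,\bar v)$ than to $(\bar u,\bar v)$. We obtain two facts.

**(a)** Every $0$-ray has $(f\circ\beta)'>0$ at its endpoint, unless that endpoint is in $Z$.

**(b)** Every $0$-ray ending in $N$ is a segment (10) in the interior of $U$. At its endpoint, $(f\circ\beta)'\ge\frac18\|\operatorname{grad}f\|^2$.

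For the bound in (b), use (11) with $|\bar u|\ge1$, $|\bar v|\ge|v|/2$ and a denominator at most $2$.

Fix $\sigma\in(0,\frac12)$ so small that every unit-speed geodesic leaving $\Sigma$ at an angle at most $\pi/4$ with $\operatorname{grad}f$ rises to level $-1+\sigma$, with a uniform positive lower bound on $(f\circ\beta)'$. It remains to prove (3) at endpoints in $T_\sigma=\{-1+\sigma\le f\le1\}$.

*Step 2: finitely many sources.* Let $\delta>0$ be small and put $r=\delta^{1/2}$. In each component of $Z$, choose a maximal $\delta^{2/3}$-separated set of points $z_i$. Choose an orthonormal basis $(e_{ij})_j$ of the fiber $E^-_{z_i}$. Define

$$Q=\{(z_i,\pm(1+r)e_{ij},0)\},\qquad\psi=\operatorname{dist}(Q,\cdot)-r\ \text{ on }\Sigma,\qquad w_\delta=\min(\psi,\delta).$$

Each $q\in Q$ lies at distance $r$ below $\Sigma$, on the normal through $p=(z_i,\pm e_{ij},0)$. For small $r$, the restriction of $\operatorname{dist}(q,\cdot)^2$ to $\Sigma$ has its minimum $r^2$ at $p$. Its Hessian has eigenvalues between $1$ and $3$ within distance $3r$ of $p$.

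Hence, for $0<\lambda\le3\delta$, the set $\{\operatorname{dist}(q,\cdot)\le r+\lambda\}\cap\Sigma$ is a closed disc of radius $O(\sqrt{r\delta})=O(\delta^{3/4})$. On it, the slope of $\operatorname{dist}(q,\cdot)$ along $\Sigma$ is $O(\delta^{1/4})$. The centers are $\delta^{2/3}$-separated, so these discs are disjoint for small $\delta$. Thus $P=\{\psi\le\delta/2\}$ is a disc system, and $\psi$ is smooth with $\|d\psi\|\le\frac12$ on $\{\psi<3\delta\}$.

We claim that, for small $\delta$, every $w_\delta$-ray ending at $x\in T_\sigma$ satisfies at its endpoint

$$(f\circ\beta)'>0\ \text{ if }x\notin Z,\qquad(f\circ\beta)'\ge\tfrac18\|\operatorname{grad}f\|^2\ \text{ if }x\in N.\tag{12}$$

Since $w_\delta\to0$ uniformly, compactness of rays and (a) prove the first inequality outside the interior of $N$. Compactness and (b) show that the $w_\delta$-rays ending in $N$ stay in $U$.

Let $\beta$ be such a ray, ending at $x=(z,u,v)\in N$. If $w_\delta(\beta(0))=\delta$, then $\beta$ is a $0$-ray, because $w_\delta\le\delta$ everywhere. In that case (b) applies.

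Otherwise, precede $\beta$ by a minimizing segment from a nearest $q\in Q$ to $\beta(0)$. This gives a path in $U$ whose length $L$ equals $r$ plus the cost of $\beta$. In particular $L\le r+\delta+D(x)\le3$. No path from $Q$ to $x$ in $U\cap\{f\le1\}$ is shorter. Indeed, such a path meets $\Sigma$ for a last time at some $y$, and its length up to $y$ is at least $r+w_\delta(y)$.

Trivialize the bundles along the base curve of our path, and write $(\bar u,0)$ for the fiber coordinates of $q$. We may keep this base curve, start from any source in the same fiber as $q$, and interpolate the fiber coordinates linearly. All these competitors stay in $U\cap\{f\le1\}$ and attain equality in (7). Two conclusions follow. Our path is itself linear in the fiber, and $\bar u$ is nearest to $u$ among the vectors $\pm(1+r)e_{ij}$. Therefore

$$\langle u,\bar u\rangle\ge\max_j|\langle u,e_{ij}\rangle|\ge|u|/\sqrt n\ge2|u|^2.$$

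At the endpoint we have $u'=(u-\bar u)/L$ and $v'=v/L$. Hence

$$(f\circ\beta)'=\frac2L\big(\langle u,\bar u\rangle-|u|^2+|v|^2\big)\ge\frac23\big(|u|^2+|v|^2\big),$$

which proves (12). Fix $\delta$ so small that all of the above holds and $\delta^{4/3}\le\delta/10$.

*Step 3: stability.* Let $\tilde w$ be continuous, with $\tilde w=w_\delta$ on $P$ and $|\tilde w-w_\delta|<2\varepsilon\le\delta/20$.

Every point of $Z$ has $D=1$. It can be reached from $Q$ by a path that is linear in the fiber and has length at most $\sqrt{(1+r)^2+\delta^{4/3}}$. So its least $w_\delta$-cost is at most $1+\delta/10$.

Let $N'\subset N$ be an open neighborhood of $Z$ whose points are within distance $\delta/20$ of $Z$. For either $\tilde w$ or $w_\delta$, the least cost of reaching $x\in N'$ is at most $1+\delta/5$. A path to $x$ that starts outside $P$ costs at least $1+2\delta/5$. Only starting points in $P$ therefore matter, and there the two functions agree. Hence every $\tilde w$-ray ending in $N'$ is a $w_\delta$-ray, and it satisfies (12).

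On the compact set $T_\sigma\setminus N'$, (12) and compactness of rays give a uniform positive lower bound for $(f\circ\beta)'$ at the endpoints of $\tilde w$-rays, provided $\varepsilon$ is small enough. Together with the choice of $\sigma$, this proves (3).

Finally we smooth the data. Choose a smooth function $\theta$ with $0\le\theta'\le1$, such that $\theta(\lambda)=\lambda$ for $\lambda\le\delta/2$, $\theta$ is constant for $\lambda\ge2\delta$, and $|\theta(\lambda)-\min(\lambda,\delta)|<\varepsilon$. Then $w=\theta\circ\psi$ is smooth and $\|dw\|\le\frac12$. Every $\tilde w$ satisfying (5) meets the conditions of this step. ∎

## Appendix C. Application to eigenvalue problems and phase retrieval

*Eigenvalue problem.* Let $A$ be a symmetric matrix that is not a multiple of the identity, and let $f(X)=-\operatorname{tr}(X^TAX)$ on the Grassmann manifold. The critical points are the invariant subspaces. They form products of Grassmannians of the eigenspaces of $A$.

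At an invariant subspace, the Hessian has eigenvalues $2(\lambda-\lambda')$. Here $\lambda$ ranges over the eigenvalues of $A$ on the subspace, and $\lambda'$ over those on its orthogonal complement. The zero eigenvalues correspond exactly to directions tangent to the critical set. A negative eigenvalue exists unless the subspace is optimal.

So Theorem 8 and Proposition 9 apply, with no assumption of a spectral gap. In the resulting metric, gradient descent moves strictly closer to the solution set from every subspace that is not invariant.

*Phase retrieval.* Consider

$$f(x)=\frac1{2m}\sum_{k=1}^m\big(|a_k^*x|^2-|a_k^*x_0|^2\big)^2$$

on $\mathbb C^n$, with $x_0\ne0$ and independent complex Gaussian vectors $a_k$. For $m\ge Cn\log^3n$, [Sun et al. (2018)] show that the following holds with high probability. The minimizers form the circle $\{e^{i\varphi}x_0\}$, the Hessian is positive definite normal to this circle, and it has a negative direction at every other critical point.

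The quartic part of $f$ is positive away from the origin, so the sublevel sets and the critical set are compact. By Corollary 11, for any neighborhood of the saddles there is a smooth complete metric on $\mathbb C^n$ in which $f$ is geodesically weak-strongly-convex, with constant parameters, outside that neighborhood.
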